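\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}

\title{Structured Matrix Recovery from the Inverse Alone\\ and the Optimal Dependence on the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

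\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a positive definite $n\times n$ matrix $B$ that is spectrally close to a nonnegative combination of $d$ known positive semidefinite matrices. For constant approximation factors we prove the following.
\begin{itemize}
\item For every such dictionary, $\mathrm{polylog}(nd)$ products with $B^{-1}$ and $\mathrm{polylog}(nd)$ dictionary operations suffice. The algorithm uses no product with $B$, no linear system solver and no initial guess. Its arithmetic cost is independent of all condition numbers.
\item Inverse symmetric $M$-matrices and Laplacian pseudoinverses can be preconditioned in $n^2\,\mathrm{polylog}(n)$ arithmetic operations, whatever their entries.
\item With products with $B$ instead, an initial guess of quality $\kappa$, and a dictionary of polynomial size, the number of products needed is $\min\{\log\kappa,\ \sqrt n+\log\log\kappa,\ n\}$ up to $\mathrm{polylog}(n)$ factors. We prove both the upper and the lower bound.
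\end{itemize}
The recovery theorems of Jambulapati, Shiragur and Sidford (2018), and their strengthening by Jambulapati, Li, Musco, Shiragur, Sidford and Tian (2023), depend polylogarithmically on condition numbers. They work from the inverse alone only for $M$-matrices and Laplacians. Our algorithm replaces their regularization path by a product of resolvents. Our lower bounds show that products with the inverse can be exponentially more useful than products with the matrix.
\end{abstract}

\section{Introduction}

Let $M_1,\dots,M_d\in\R^{n\times n}$ be known positive semidefinite (PSD) matrices, called a \emph{dictionary}, and write $M(w)=\sum_i w_iM_i$. Graph Laplacians, symmetric diagonally dominant (SDD) matrices and stiffness matrices of trusses all have the form $M(w)$ with $w\ge0$. Suppose that an unknown matrix $B$ is within a spectral factor $1/\gamma$ of such a combination. The Matrix Recovery Theorem of Jambulapati, Shiragur and Sidford \cite{JSS18} says that nearly as good a combination can be found from few products with $B$. Jambulapati, Li, Musco, Shiragur, Sidford and Tian \cite{JLM23} later gave a faster algorithm, whose cost grows as $\gamma^{-2}$ in general and as $\gamma^{-3/2}$ when $B=I$. Two questions remain after these works.

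\paragraph{Measurements of the Inverse:} Often the structured matrix is hidden and only its inverse can be applied. We inject currents and read voltages, or we load a truss and read displacements. The algorithms of \cite{JSS18,JLM23} handle this for Laplacians and $M$-matrices. They use the fact that SDD matrices with nonpositive off-diagonal entries are closed under $S\mapsto(S^{-1}+\alpha I)^{-1}$. A general dictionary has no such property. It already fails for the edges of a given sparse graph. Can every dictionary be learned from the inverse?

\paragraph{Ill-Conditioned Matrices:} The general algorithms start from a guess that is within a factor $\kappa$ of $B$, and they pass through about $\log\kappa$ regularized problems. Their number of measurements is therefore polylogarithmic in $n$ only when $\kappa$ is at most quasipolynomial. Is this dependence necessary?

\medskip
We answer both questions. For every dictionary, $\gamma^{-3/2}\mathrm{polylog}(nd/\gamma)$ products with $B^{-1}$ suffice at constant accuracy, with no dependence on conditioning. The running time is nearly linear in the cost of applying $B^{-1}$ and the dictionary. For products with $B$ the answer is different. The factor $\log\kappa$ is necessary until it reaches $\sqrt n$, even for small perturbations of tree Laplacians. Beyond that point we improve it to $\sqrt n+\log\log\kappa$, and this is again optimal until it reaches the trivial bound $n$.

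The obstacle to working with $B^{-1}$ is sampling. In coordinates where $B=I$ we can apply dictionary matrices and compute inner products, but we cannot draw a standard Gaussian vector. The usual potentials for raising small eigenvalues need such vectors. We start instead from a badly skewed Gaussian and shrink it by a product of resolvents $(I+X_k)^{-1}$, where each $X_k$ is a dictionary combination. Once the product has norm at most $1/2$, the sum $\sum_kX_k$ is well conditioned, and it gives us the missing sampler.

Several ingredients come from earlier work. The reduction from two-sided approximation to packing is due to Lee and Sun \cite{LS17}; see also \cite{CG18}. Our last stage is its multiplicative weights form from \cite{JLM23}. Our packing routine adapts \cite{You01,PTZ16,ALO16} and the Schatten-norm version in \cite{JLT20}. Comparing a product of contractions with a sum is a standard theme for Schwarz methods \cite{GO95}. Our initialization combines a geometric-mean update, as in Ruiz's equilibration \cite{Ruiz01}, with random halving, as in \cite{KKT95,CLM15}. For products with $B$ we reuse the regularization path of \cite{LMP13,KLM14,JSS18}. The lower bounds condition a Gaussian matrix on adaptive queries, a technique used in \cite{SER18,BHSW20}.

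Three recent papers treat nearby problems. Jambulapati, Li and Tian \cite{JLT25} reduce the running time of Laplacian recovery from products with the Laplacian, with a subpolynomial approximation factor and an additive error. Amsel et al.\ \cite{AAC25} show that about $\sqrt{\log|\mathcal F|}$ products are necessary and sufficient for approximation from a finite family $\mathcal F$. They measure error in the Frobenius norm, which does not give relative control of small eigenvalues. Derezi\'nski, Epperly and Meyer \cite{DEM26} prove tight lower bounds for solving unstructured linear systems.

\paragraph{Paper Organization} Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:results} states the results. Section~\ref{sec:apps} derives the recovery theorem for products with $B$, and the solvers, from the theorem for $B^{-1}$. That theorem is proved in Section~\ref{sec:build}. Section~\ref{sec:lower} contains the lower bounds. Appendix~\ref{app:samplers} implements two samplers.

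\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

\textbf{Basics}: We assume $n\ge2$, $\gamma\in(0,1]$ and $\eps,\delta\in(0,1/2)$, where $\delta$ is a failure probability. The notation $\Ot(\cdot)$ hides a polynomial in $\log(nd/(\gamma\eps\delta))$. Unlike in \cite{JSS18}, it hides \emph{no} condition number. We write $\log$ for the binary logarithm.

\textbf{Matrices}: We write $\preceq$ for the Loewner order, $X\bullet Y=\tr(X^\top Y)$, and $\|x\|_H^2=x^\top Hx$. The operator, Frobenius and Schatten norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$. A symmetric $S$ is SDD if $S_{ii}\ge\sum_{j\ne i}|S_{ij}|$ for all $i$. Equivalently, it is a nonnegative combination of the matrices $e_ie_i^\top$ and $(e_i\pm e_j)(e_i\pm e_j)^\top$.

\textbf{Model}: We count exact operations on real numbers, including elementary functions and Gaussian sampling. We make no claim about bit complexity.

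\subsection{Trace Estimates and Polynomial Approximation}

We use the Golden--Thompson inequality $\tr e^{X+Y}\le\tr(e^Xe^Y)$ for symmetric $X,Y$. We also use the Lieb--Thirring inequality $\tr\big((X^{1/2}YX^{1/2})^p\big)\le\tr(X^pY^p)$ for $X,Y\succeq0$ and $p\ge1$.

\begin{fact}[\cite{RA15}]\label{fact:trace}
Let $Y,Z\succeq0$ and $\eta,\delta'\in(0,1/2)$. The average of $v^\top Zv$ over $O(\eta^{-2}\log(1/\delta'))$ independent samples $v\sim\Nor(0,Y)$ is within a factor $e^{\pm\eta}$ of $Y\bullet Z$ with probability at least $1-\delta'$.
\end{fact}

\begin{fact}[\cite{SV14,Tre13}]\label{fact:poly}
Let $0<a<b$ and $\xi\in(0,1/2)$. On $[a,b]$, each of $x^{-1}$ and $x^{-1/2}$ is approximated to relative error $\xi$ by a polynomial of degree $O(\sqrt{b/a}\log(b/(a\xi)))$. On $[0,b]$, the function $e^{-x}$ is approximated to additive error $\xi$ by a polynomial of degree $O(\sqrt{b\log(1/\xi)}+\log(1/\xi))$.
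\end{fact}

Up to a logarithmic factor in the error, Chebyshev interpolation finds these polynomials in time quadratic in the degree. This one-time cost is within all of our bounds.

\section{Overview of Results}\label{sec:results}

All results concern the following problem from \cite{JSS18}. They differ in how $B$ is accessed.

\begin{problem}[\textbf{Spectral Approximation Problem}]\label{prob}
Let $M_1,\dots,M_d$ be nonzero PSD matrices and let $B\succ0$. We are given $\gamma$, with the promise that $\gamma B\preceq M(w^*)\preceq B$ for some unknown $w^*\ge0$. The task is to find $w\ge0$ such that, with probability at least $1-\delta$,
\[
(1-\eps)\gamma B\preceq M(w)\preceq B .
\]
The following \emph{dictionary operations} are available:
\begin{itemize}
\item computing $M(\alpha)x$, in time $\T_{MV}$;
\item computing all $d$ values $x^\top M_ix$, in time $\T_{QF}$;
\item for $\alpha>0$, applying a possibly rectangular $C$ with $CC^\top=M(\alpha)$, in time $\T_{root}$.
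\end{itemize}
We put $\T_{\mathcal M}=\T_{MV}+\T_{QF}+\T_{root}+n+d$, and we write $\T_A$ for the time to apply a matrix $A$.
\end{problem}

If factorizations $M_i=V_iV_i^\top$ are given, as in \cite{JLM23}, then $\T_{\mathcal M}=O(\sum_i\nnz(V_i))$. Our first result solves the problem from the inverse alone.

\begin{theorem}[\textbf{Recovery from the Inverse}]\label{thm:inv}
Problem~\ref{prob} can be solved with $\Ot(\gamma^{-3/2}\eps^{-8})$ products with $B^{-1}$, and no other access to $B$, in time
\[
\Ot\big(\gamma^{-3/2}\eps^{-8}(\T_{B^{-1}}+\T_{\mathcal M})\big).
\]
\end{theorem}

For comparison, the Spectral Approximation theorem of \cite{JSS18} needs products with $B$, with $B^{-1}$ and with a square root of $B$. Their Matrix Recovery Theorem and \cite[Theorem 7]{JLM23} need products with $B$, an initial guess, and a solver for dictionary combinations. We have not optimized the exponents of $\gamma$ and $\eps$.

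Since no solver is needed, Theorem~\ref{thm:inv} gives nearly linear time algorithms for the inverses of matrices that we do not know how to solve quickly.

\begin{corollary}[\textbf{Solver for Inverses of Structured Matrices}]\label{cor:general}
Let $A\succ0$ and let $F\in\R^{d\times n}$ be a known matrix without zero rows. Suppose that $\gamma A^{-1}\preceq F^\top WF\preceq A^{-1}$ for an unknown diagonal $W\succeq0$. After preprocessing in time $\Ot(\gamma^{-3/2}(\T_A+\nnz(F)))$, which succeeds with probability $1-\delta$, any system $Ax=b$ can be solved to relative error $\xi\le1/2$ in the $A$-norm in time $O(\gamma^{-1/2}(\T_A+\nnz(F))\log(1/\xi))$.
\end{corollary}

The next corollary removes the condition number and the weight ratio from the inverse recovery theorems of \cite{JSS18} and \cite[Theorems 4 and 5]{JLM23}.

\begin{corollary}[\textbf{$M$-Matrix and Laplacian Recovery}]\label{cor:graph}
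Let $A$ be the inverse of a symmetric $M$-matrix or the pseudoinverse of a Laplacian. In $n^2\eps^{-8}\mathrm{polylog}(n/(\eps\delta))$ operations one can find an $M$-matrix, respectively a Laplacian, $H$ such that $(1-\eps)A^\dagger\preceq H\preceq A^\dagger$ with probability $1-\delta$.
\end{corollary}

We now turn to products with $B$. For $\kappa\ge4$ define
\[
q^\star(n,\kappa)=\min\{\log\kappa,\ \sqrt n+\log\log\kappa,\ n\}.
\]

\begin{theorem}[\textbf{Matrix Recovery with Optimally Many Products}]\label{thm:fwd}
Given $\kappa\ge 4$ and $\beta\ge0$ with $B\preceq M(\beta)\preceq\kappa B$, Problem~\ref{prob} can be solved with $\Ot(\gamma^{-2}\eps^{-8})\cdot q^\star(n,\kappa)$ products with $B$.
\end{theorem}

The term $\log\kappa$ is achieved efficiently, given a solver for dictionary combinations (Lemma~\ref{lem:path}). The term $\sqrt n+\log\log\kappa$ bounds measurements only: that algorithm takes exponential time.

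For the lower bound, say that an algorithm \emph{learns} a class of matrices if, for every $B$ in the class, it outputs with probability at least $2/3$ some matrix $H$ with $B/n\preceq H\preceq B$. This asks much less than Problem~\ref{prob} with constant $\gamma$. The algorithm may be randomized, adaptive and computationally unbounded.

\begin{theorem}[\textbf{Lower Bounds}]\label{thm:lower}
Let $n$ be sufficiently large and let $\kappa\ge n^2$. Consider matrices with $I/\kappa\preceq B\preceq I$, accessed through products with $B$.
\begin{enumerate}
\item[(a)] Take the class of those $B$ for which $(1-1/n)B\preceq S\preceq B$, where $S$ is some weighted tree Laplacian with the row and column of one vertex deleted. Learning this class requires $\Omega(\min\{\log\kappa/\log n,\sqrt{n/\log n}\})$ products.
\item[(b)] There is a dictionary of at most $n^9$ rank-one matrices, containing every $e_ie_i^\top$, such that learning those $B$ that are exactly nonnegative combinations of it requires $\Omega(q^\star(n,\kappa)/\log n)$ products. If $\log\log\kappa\ge2n$, it requires $n$ products.
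\end{enumerate}
\end{theorem}

In (b) we have $\gamma=1$, and $I$ is an initial guess of quality $\kappa$. So Theorem~\ref{thm:fwd} is optimal in $n$ and $\kappa$ up to $\mathrm{polylog}(n)$ factors. By Theorem~\ref{thm:inv}, both classes can be learned from $\mathrm{polylog}(n)$ products with $B^{-1}$.

\section{Recovery Algorithms and Solvers}\label{sec:apps}

In this section we assume Theorem~\ref{thm:inv} and prove the other upper bounds.

\subsection{Recovery from Products with the Matrix}

We first run Theorem~\ref{thm:inv} along the regularization path of \cite{JSS18}. The cost of a step no longer depends on the conditioning, so the total is essentially linear in $\log\kappa$.

\begin{lemma}\label{lem:path}
In the setting of Theorem~\ref{thm:fwd}, let $J=\lceil\log\kappa\rceil$. Problem~\ref{prob} can be solved with $\Ot(\gamma^{-2}\eps^{-8})\cdot J\,\mathrm{polylog}(J)$ products with $B$, dictionary operations, and solves in dictionary combinations.
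\end{lemma}

\begin{proof}
Put $B_j=B+2^{-j}M(\beta)$ for $0\le j\le J$, and $B_{J+1}=B$. Each $B_j$ satisfies the promise with the same $\gamma$, and $B_j/2\preceq B_{j+1}\preceq B_j$. We maintain a combination $H_j$ with $(\gamma/4)B_j\preceq H_j\preceq B_j$, starting from $H_0=M(\beta)$.

Let $\eta=\eps/3$. The spectrum of $H_j^{-1}B_{j+1}$ lies in $[1/2,4/\gamma]$. Choose a polynomial $p$ of degree $\Ot(\gamma^{-1/2})$ with $1\le xp(x)\le1+\eta$ on this interval. Define $\widehat B$ by $\widehat B^{-1}=p(H_j^{-1}B_{j+1})H_j^{-1}$. This matrix is symmetric and satisfies $B_{j+1}/(1+\eta)\preceq\widehat B\preceq B_{j+1}$, so it obeys the promise with parameter $\gamma/(1+\eta)$. Apply Theorem~\ref{thm:inv} to $\widehat B$ with accuracy $\eta$ and failure probability $\delta/(J+1)$. The output $H_{j+1}$ satisfies
\[
(1-\eps)\gamma B_{j+1}\preceq\frac{(1-\eta)\gamma}{(1+\eta)^2}B_{j+1}\preceq H_{j+1}\preceq B_{j+1}.
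\]
Each product with $\widehat B^{-1}$ costs $\Ot(\gamma^{-1/2})$ of the listed operations. We return $H_{J+1}$.
\end{proof}

To go below $\log\kappa$, we show how to halve $\log\kappa$ in one round. The first step is to find a finite set of directions, depending only on the dictionary, that roughly determines $B$. Write $\mathcal E_H=\{x:\|x\|_H\le1\}$.

\begin{lemma}\label{lem:test}
The dictionary determines a set $\mathcal X$ of at most $(nd)^n$ nonzero vectors such that every $B$ satisfying the promise has
\[
\mathcal E_B\subseteq n\sqrt{d/\gamma}\cdot\conv\{\pm x/\|x\|_B:x\in\mathcal X\}.
\]
\end{lemma}

\begin{proof}
Write each $M_i$ as a sum of at most $n$ matrices $vv^\top$. This gives $m\le nd$ vectors in all. Let $\mathcal X$ contain one normal vector for each hyperplane spanned by $n-1$ of them.

We have $M(w^*)=\sum_{j\le m}f_jf_j^\top$, where the $f_j$ are multiples of these vectors. Reorder them so that $f_1,\dots,f_n$ have the largest absolute determinant, and let $x_1,\dots,x_n$ be the dual basis. Each $x_k$ is a multiple of an element of $\mathcal X$. Cramer's rule gives $|f_j^\top x_k|\le1$ for all $j$, so $\|x_k\|_B^2\le m/\gamma$. Any $z\in\mathcal E_B$ equals $\sum_{k\le n}(f_k^\top z)x_k$. Since $\sum_k(f_k^\top z)^2\le1$, the absolute values of the coefficients sum to at most $\sqrt n$.
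\end{proof}

\begin{lemma}\label{lem:halve}
Suppose we know $H$ and $r$ with $B\preceq H\preceq rB$, and let $1\le k\le n$. With $k$ products and failure probability at most $\delta/(6n)$, we can find $H'$ and $r'$ with $B\preceq H'\preceq r'B$ and
\[
\log r'\le\tfrac12\log r+\Ot(n/k).
\]
\end{lemma}

\begin{proof}
Put $\delta'=\delta/(12n)$ and $\theta=(\delta'/|\mathcal X|)^{1/k}$. Draw $g_1,\dots,g_k\sim\Nor(0,I)$ and compute $y_l=BH^{-1/2}g_l$. For fixed $x$, the numbers $x^\top y_l$ are independent centered Gaussians with standard deviation $\|Bx\|_{H^{-1}}$. A standard Gaussian lies in $(-\theta,\theta)$ with probability at most $\theta$. Take a union bound over $\mathcal X$, and apply Markov's inequality to $\sum_l\|g_l\|^2$. With probability at least $1-2\delta'$, every $x\in\mathcal X$ satisfies
\[
\theta\|Bx\|_{H^{-1}}\le\max_l|x^\top y_l|\le\sqrt{nk/\delta'}\,\|Bx\|_{H^{-1}}.
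\]
Cauchy--Schwarz and $B\preceq H\preceq rB$ give $\|x\|_B^2\le\|x\|_H\|Bx\|_{H^{-1}}\le\sqrt r\|x\|_B^2$. So the known quantity $u(x)=\theta^{-1}\|x\|_H\max_l|x^\top y_l|$ lies between $\|x\|_B^2$ and $F\|x\|_B^2$, where $F=\theta^{-1}\sqrt{nkr/\delta'}$.

Let $\mathcal K=\conv\{\pm x/\sqrt{u(x)}:x\in\mathcal X\}$. Lemma~\ref{lem:test} gives $\mathcal K\subseteq\mathcal E_B\subseteq n\sqrt{Fd/\gamma}\,\mathcal K$. By John's theorem there is an $H'$ with $\mathcal E_{H'}\subseteq\mathcal K\subseteq\sqrt n\,\mathcal E_{H'}$. It satisfies the claim with $r'=Fn^3d/\gamma$, because $\log(1/\theta)=\Ot(n/k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fwd}]
With $n$ products we can read all of $B$. If the minimum defining $q^\star$ is $\log\kappa$, then $J\le n$ and Lemma~\ref{lem:path} suffices. It remains to achieve the middle term when $\log\log\kappa\le n$.

Start with $H=M(\beta)$. After $\lceil\log\log\kappa\rceil$ applications of Lemma~\ref{lem:halve} with $k=1$, we have $\log r=\Ot(n)$. After $\lceil\log n\rceil$ more with $k=\lceil\sqrt n\rceil$, we have $\log r=\Ot(\sqrt n)$. The total failure probability is at most $\delta/2$.

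Now set $\beta'_i=n/(\gamma\tr(H^{-1}M_i))$. From $w_i^*M_i\preceq H$ we get $w_i^*\le\gamma\beta_i'$. Also $M_i\preceq\tr(H^{-1}M_i)H$. Hence $B\preceq M(\beta')\preceq(ndr/\gamma)B$. Lemma~\ref{lem:path}, started from $\beta'$, finishes with $\Ot(\gamma^{-2}\eps^{-8}\sqrt n)$ products.
\end{proof}

\subsection{Solvers for Inverses}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
Apply Theorem~\ref{thm:inv} with $B=A^{-1}$ and $\eps=1/4$ to the outer products of the rows of $F$. Here $\T_{\mathcal M}=O(\nnz(F))$. The output $H$ can be applied in time $O(\nnz(F))$, and the spectrum of $HA$ lies in $[3\gamma/4,1]$. Run preconditioned conjugate gradients with $H$ as the approximate inverse.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
Use the dictionary of all $e_ie_i^\top$ and $(e_i-e_j)(e_i-e_j)^\top$, for which $\T_{\mathcal M}=O(n^2)$.

For $M$-matrices we use the scaling from \cite{JSS18}. The matrix $A$ is entrywise nonnegative, so $x=A\one>0$. Let $X=\diag(x)$. Then $B=XA^{-1}X$ has nonpositive off-diagonal entries and $B\one=x>0$, so it is a dictionary combination. We can apply $B^{-1}=X^{-1}AX^{-1}$. Run Theorem~\ref{thm:inv} with $\gamma=1$ and return $X^{-1}M(w)X^{-1}$.

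A Laplacian and its pseudoinverse have the same irreducible diagonal blocks, so we may assume that the graph is connected. Let $E$ be the $n\times(n-1)$ matrix with columns $e_i-e_n$. Then $A^\dagger=EBE^\top$, where the leading principal submatrix $B$ of $A^\dagger$ is positive definite and is a dictionary combination. The identity $A^\dagger AA^\dagger=A^\dagger$ gives $B^{-1}=E^\top AE$. Run Theorem~\ref{thm:inv} on $B$ and return $EM(w)E^\top$.
\end{proof}

\section{Building Spectral Approximations from the Inverse}\label{sec:build}

This section proves Theorem~\ref{thm:inv}. After a change of coordinates, we improve the approximation in three stages. Section~\ref{sec:scales} comes within a factor $\mathrm{poly}(n,d)$ of the promised quality. Section~\ref{sec:resolvent} comes within a polylogarithmic factor, and Section~\ref{sec:finish} within $1-\eps$. The last two stages use the one-sided oracle of Section~\ref{sec:oracle}.

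\subsection{Reduction to the Identity Case}

Put $N_i=B^{-1/2}M_iB^{-1/2}$ and $N(w)=\sum_iw_iN_i$. The promise becomes $\gamma I\preceq N(w^*)\preceq I$, and the goal becomes $(1-\eps)\gamma I\preceq N(w)\preceq I$. In this section a \emph{combination} is a matrix $N(w)$ with known $w\ge0$.

We never compute $B^{1/2}$. A vector $v$ in the new coordinates is \emph{stored} as $y=B^{1/2}v$. Let $\T=\T_{B^{-1}}+\T_{\mathcal M}$. Besides taking linear combinations, we can do each of the following in time $O(\T)$, with at most one product with $B^{-1}$.
\begin{itemize}
\item Apply $N(w)$. The result is stored as $M(w)B^{-1}y$.
\item Compute $\|v\|^2=y^\top B^{-1}y$ and all values $v^\top N_iv=(B^{-1}y)^\top M_i(B^{-1}y)$.
\item Sample $v\sim\Nor(0,N(w))$ for $w>0$. Take $y=Cg$, with $CC^\top=M(w)$ and $g$ standard Gaussian.
\end{itemize}
By Fact~\ref{fact:trace}, $\Ot(\eta^{-2})$ samples from $\Nor(0,Y)$ give $\tr Y$ and all $N_i\bullet Y$ within factors $e^{\pm\eta}$.

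We always use fresh samples, and we stop any loop that exceeds its proved iteration bound. The number of estimates is polynomial in $nd/(\gamma\eps\delta)$. Replacing each inaccurate estimate by an accurate one therefore changes the execution with probability at most $\delta/2$. From now on we assume that all estimates are accurate.

\subsection{Finding the Scales}\label{sec:scales}

\begin{lemma}\label{lem:scales}
Let $R=6\sqrt n\,d^3$. In time $\Ot(\T)$, with failure probability at most $\delta/2$, we can find $\beta>0$ such that $\|N(\beta)\|_F\le1$ and $w^*\le R\beta$. In particular, $(\gamma/R)I\preceq N(\beta)\preceq I$.
\end{lemma}

It suffices to estimate the numbers $s_i=\|N_i\|_F$, which may have arbitrary magnitudes. Define the Gram matrix $\Gamma_{ij}=N_i\bullet N_j=s_is_j\rho_{ij}$. Here $\rho_{ij}=\rho_{ji}\in[0,1]$ and $\rho_{ii}=1$. For $\alpha>0$ we have $(\Gamma\alpha)_i=N_i\bullet N(\alpha)$. So in time $\Ot(\T)$ we can compute a vector $\widehat\Gamma(\alpha)$ with $\Gamma\alpha\le\widehat\Gamma(\alpha)\le2\Gamma\alpha$. Operations on vectors in Algorithm~\ref{alg:scales} are entrywise.

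\begin{algorithm}[h]
\caption{$\mathtt{Scales}$}\label{alg:scales}
\begin{algorithmic}[1]
\State Choose an integer $D=O(\log(d/\delta))$ with $(2D+1)d2^{-D}\le\delta/2$.
\State Let $J_0=[d]$. For $k<D$, form $J_{k+1}$ by keeping each element of $J_k$ with probability $1/2$.
\State $u\gets\widehat\Gamma(\one)^{1/2}$
\For{$k=D-1,\dots,0$}
\For{$D$ rounds}
\State $\ell\gets\widehat\Gamma(1/u)/(2d)$
\State Assign the elements of $J_k$ independently and uniformly to $2D$ classes.
\State For each class $S$, set $\alpha\gets1/u+\one_S/\ell$ and $u\gets\min\{u,(\widehat\Gamma(\alpha)/\alpha)^{1/2}\}$.
\EndFor
\EndFor
\State \textbf{Return} $\beta=1/(du)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:scales}]
The algorithm evaluates $\widehat\Gamma$ only $O(D^3)$ times. Since $(\Gamma\alpha)_i\ge s_i^2\alpha_i$, we always have $u\ge s$. It follows that $0<\ell\le s$.

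Put $F=6d^2$ and call $i$ \emph{settled} if $u_i\le Fs_i$. Settled indices remain settled. At the start of a round, say that $j$ \emph{masks} $i$ if $\rho_{ij}>\rho_{i'j}$ for every settled $i'$. A settled $j$ masks nothing, because $\rho_{jj}=1$. If $j$ does not mask $i$, then some settled $i'$ has $\rho_{i'j}\ge\rho_{ij}$, and so
\[
\ell_j\ge\frac{\Gamma_{ji'}}{2du_{i'}}\ge\frac{s_j\rho_{ij}}{2dF}.
\]
Suppose that $i\in S$ and that no other member of its class $S$ masks it. Using $1/\alpha_i\le\ell_i\le s_i$, we get
\[
\frac{\widehat\Gamma(\alpha)_i}{\alpha_i}\le2s_i^2\Big(1+\sum_{j\ne i}\rho_{ij}s_j\alpha_j\Big)\le2s_i^2\,d(1+2dF)\le F^2s_i^2 .
\]
So $i$ is settled after this round.

We show by downward induction that all of $J_k$ is settled after stage $k$. The set $J_D$ is empty except with probability $d2^{-D}$. For each $j$ and each $k<D$ with $|J_k|>D$, list $J_k$ by decreasing $\rho_{ij}$, breaking ties by index. Except with total probability $Dd2^{-D}$, every such list has a member of $J_{k+1}$ among its first $D$ entries. Condition on sets $J_0,\dots,J_D$ with these properties. Once $J_{k+1}$ is settled, each $j$ masks at most $D$ elements of $J_k$.

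Let $U$ be the unsettled part of $J_k$ at the start of a round. There are at most $D|U|$ masking pairs of distinct elements of $J_k$. Each pair falls in a common class with probability $1/(2D)$. Hence at most $|U|/2$ elements remain unsettled in expectation. After $D$ rounds none remains, except with probability $d2^{-D}$. The total failure probability is at most $(2D+1)d2^{-D}$.

At the end $s\le u\le Fs$, so $\|N(\beta)\|_F\le\sum_i\beta_is_i\le1$. Finally, $w_i^*N_i\preceq I$ gives $w_i^*s_i\le\sqrt n$, so $w_i^*\le\sqrt nFd\beta_i=R\beta_i$.
\end{proof}

\subsection{A One-Sided Oracle}\label{sec:oracle}

We need a packing routine that uses no standard Gaussian vectors. An even Schatten norm allows this, because its gradient is proportional to an odd power of the current combination.

\begin{lemma}\label{lem:pack}
Let $\eta\in(0,1/20]$ and let $c\ge0$ satisfy $c^\top w^*\ge1$. In time $\Ot(\eta^{-6}\T)$ we can find $w>0$ with $N(w)\preceq I$ and $c^\top w\ge e^{-7\eta}$.
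\end{lemma}

Here and in the next lemma $\eta$ will be a constant or $\Theta(\eps)$, so $\Ot$ absorbs $\log(1/\eta)$.

\begin{proof}
Let $p$ be the least even integer that is at least $\ln(n)/\eta$, and let $\alpha=\eta/p$. Start from $w=\eta\beta$. While $c^\top w<1$, do the following. Put
\[
X=N(w),\qquad g_i=\frac{N_i\bullet X^{p-1}}{\|X\|_p^{p-1}},
\]
compute estimates $\hat g_i$ within factors $e^{\pm\eta}$, and multiply $w_i$ by $1+\alpha$ for every $i$ in $G=\{i:\hat g_i\le e^{3\eta}c_i\}$. At the end return $e^{-7\eta}w$.

\emph{Cost of an iteration.} If $v\sim\Nor(0,X)$, then $X^{p/2-1}v\sim\Nor(0,X^{p-1})$. So we can estimate all $N_i\bullet X^{p-1}$, and with them $\|X\|_p^p=\sum_iw_iN_i\bullet X^{p-1}$, in time $\Ot(\eta^{-3}\T)$.

\emph{Number of iterations.} H\"older's inequality gives $g^\top w^*\le\|N(w^*)\|_p\le n^{1/p}\le e^\eta$. Outside $G$ we have $g_i>e^{2\eta}c_i$, so $\sum_{i\notin G}c_iw_i^*\le e^{-\eta}$. The probability vector $\pi_i=c_iw_i^*/c^\top w^*$ therefore gives $G$ mass at least $1-e^{-\eta}\ge\eta/2$. Suppose coordinate $i$ has been raised $t_i$ times in the first $t$ iterations. By Lemma~\ref{lem:scales} and Jensen's inequality,
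\[
c^\top w\ge\frac\eta R\sum_i\pi_i(1+\alpha)^{t_i}\ge\frac\eta R(1+\alpha)^{\eta t/2}.
\]
So there are $\Ot(\eta^{-3})$ iterations.

\emph{Feasibility.} Let $h$ be the change in $w$ in one iteration, and let $E=X^{-1/2}N(h)X^{-1/2}$. Then $0\preceq E\preceq\alpha I$, so $(I+E)^p\preceq I+pe^\eta E$. The Lieb--Thirring inequality gives
\[
\|X+N(h)\|_p^p\le\tr(X^p(I+E)^p)\le\|X\|_p^p+pe^\eta\,X^{p-1}\bullet N(h).
\]
By concavity of the $p$-th root, $\|X\|_p$ grows by at most $e^\eta g^\top h\le e^{5\eta}c^\top h$. It starts at no more than $\eta$, and the increments $c^\top h$ sum to at most $1+\alpha$. It therefore ends at no more than $\eta+e^{5\eta}(1+\alpha)\le e^{7\eta}$.
\end{proof}

A \emph{$\xi$-sampler} for $Y\succeq0$ is a procedure that draws stored vectors from $\Nor(0,\widetilde Y)$, for some fixed $\widetilde Y$ with $\|\widetilde Y-Y\|_1\le\xi$.

\begin{lemma}[One-sided oracle]\label{lem:oracle}
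Let $\eta\in(0,1/20]$. With $\Ot(\eta^{-2})$ calls to a $\xi$-sampler for $Y$ and further time $\Ot(\eta^{-6}\T)$, we can find a combination $\Delta\preceq I$ with positive weights such that
\[
Y\bullet\Delta\ge e^{-11\eta}\gamma\tr Y-2\xi .
\]
\end{lemma}

\begin{proof}
If $\widetilde Y=0$, return $N(\beta)$. Otherwise let $\hat c_i$ and $\hat\tau$ estimate $N_i\bullet\widetilde Y$ and $\tr\widetilde Y$ within $e^{\pm\eta}$. Since $N(w^*)\succeq\gamma I$, the vector $c=e^{2\eta}\hat c/(\gamma\hat\tau)$ satisfies $c^\top w^*\ge1$. Lemma~\ref{lem:pack} returns $\Delta\preceq I$ with $\widetilde Y\bullet\Delta\ge e^{-11\eta}\gamma\tr\widetilde Y$. Replacing $\widetilde Y$ by $Y$ changes each side by at most $\xi$.
\end{proof}

We use two samplers. Both are direct applications of Fact~\ref{fact:poly}, and Appendix~\ref{app:samplers} gives the details.

\begin{lemma}\label{lem:samplers}
Let $b\ge2$ and $\xi\in(0,1/2)$.
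\begin{enumerate}
\item[(a)] Let $X_1,\dots,X_k\preceq bI$ be combinations and let $P=(I+X_k)^{-1}\cdots(I+X_1)^{-1}$. Then $PN(\beta)P^\top$ has a $\xi$-sampler running in time $O(k\sqrt b\log(nkb/\xi))\,\T$.
\item[(b)] Let $H$ be a combination with positive weights and $aI\preceq H\preceq a'I$, where $0<a<a'$. For every combination $X\preceq bI$, the matrix $e^{-X}$ has a $\xi$-sampler running in time
\[
O\big(\sqrt{a'/a}\,\log(na'/(a\xi))+\sqrt{b\log(n/\xi)}\big)\,\T .
\]
\end{enumerate}
\end{lemma}

\subsection{A Product of Resolvents}\label{sec:resolvent}

The covariance $N(\beta)$ may underweight some directions by a polynomial factor. Algorithm~\ref{alg:res} halves a bound on its trace in each phase, so this costs only logarithmically many phases.

\begin{algorithm}[h]
\caption{$\mathtt{Resolvents}$}\label{alg:res}
\begin{algorithmic}[1]
\State $K=\lceil\log(4nR/\gamma)\rceil$, \ $\eta=1/50$, \ $\xi=\gamma2^{-K}/100$, \ $S_0=N(\beta)$
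\For{$k=1,\dots,K$}
\State Set $\theta_k=2^{-k}n$ and $X\gets0$. Let $Y$ always denote $(I+X)^{-1}S_{k-1}(I+X)^{-1}$.
\While{the estimate of $\tr Y$ from a $\xi$-sampler, at accuracy $\eta$, exceeds $3\theta_k/4$}
\State $X\gets X+\Delta$, where $\Delta$ is given by Lemma~\ref{lem:oracle} for $Y$
\EndWhile
\State Set $X_k=X$, $Q_k=(I+X_k)^{-1}$ and $S_k=Q_kS_{k-1}Q_k$, all kept implicitly.
\EndFor
\State \textbf{Return} $H=X_1+\dots+X_K$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:crude}
Algorithm~\ref{alg:res} runs in time $\Ot(\gamma^{-3/2}\T)$. It returns a combination $H$ with positive weights and $K^{-1}I\preceq H\preceq(16K/\gamma)I$.
\end{lemma}

\begin{proof}
The loop in phase $k$ stops only if $\tr Y\le\theta_k$, and it continues only if $\tr Y\ge\theta_k/2$. Together with $\tr S_0\le n$, this gives $\tr S_k\le2^{-k}n$ for all $k\ge0$.

To bound the length of phase $k$, consider $\Phi(X)=S_{k-1}\bullet(I+X)^{-1}$. It is nonnegative and starts at no more than $2\theta_k$. Let $Z=I+X$. We have $0\preceq\Delta\preceq I\preceq Z$, and $(1+x)^{-1}\le1-x/2$ on $[0,1]$. Applying this inequality to $Z^{-1/2}\Delta Z^{-1/2}$ gives
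\[
(Z+\Delta)^{-1}\preceq Z^{-1}-\tfrac12Z^{-1}\Delta Z^{-1}.
\]
Each step therefore lowers $\Phi$ by at least $\frac12Y\bullet\Delta\ge\frac\gamma4\tr Y\ge\gamma\theta_k/8$. So a phase has at most $16/\gamma$ steps, and $X\preceq(16/\gamma)I$ throughout. This proves the upper bound on $H$. With Lemma~\ref{lem:samplers}(a), it also proves the time bound.

For the lower bound let $P=Q_K\cdots Q_1$. Then
\[
\frac\gamma R\|P\|^2\le\tr(PS_0P^\top)=\tr S_K\le2^{-K}n,
\]
so $\|P\|\le1/2$. We also have the telescoping identity $I-P=\sum_kQ_K\cdots Q_{k+1}(I-Q_k)$. Each $Q_j$ is a contraction, and $(I-Q_k)^2=X_k^2(I+X_k)^{-2}\preceq X_k/4$. Hence every unit vector $v$ satisfies
\[
\frac12\le\|(I-P)v\|\le\sum_k\|(I-Q_k)v\|\le\frac12\sum_k\sqrt{v^\top X_kv}\le\frac12\sqrt{K\,v^\top Hv}.
\]
Thus $H\succeq I/K$. In particular at least one step was taken, so the weights of $H$ are positive.
\end{proof}

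\subsection{Reaching the Target Accuracy}\label{sec:finish}

With $H$ in hand we can sample from matrix exponentials, and we finish as in \cite{JLM23}.

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
Compute $\beta$ and $H$ by Lemmas~\ref{lem:scales} and~\ref{lem:crude}. Put
\[
\eta=\eps/13,\qquad T=\lceil\ln(2n)/(\gamma\eta^2)\rceil,\qquad\xi=e^{-\eta\gamma T}/(2T).
\]
Start from $Z_0=0$. For $t<T$, apply Lemma~\ref{lem:oracle} to $Y_t=e^{-Z_t}$ to get $\Delta_t$, and set $Z_{t+1}=Z_t+\eta\Delta_t$.

Since $0\preceq\Delta_t\preceq I$, we have $e^{-\eta\Delta_t}\preceq I-\eta e^{-\eta}\Delta_t$. The Golden--Thompson inequality gives
\[
\tr Y_{t+1}\le\tr Y_t-\eta e^{-\eta}\,Y_t\bullet\Delta_t\le(1-\eta\gamma e^{-12\eta})\tr Y_t+2\xi .
\]
Therefore $\tr Y_T\le2n\exp(-\eta\gamma Te^{-12\eta})$, and
\[
\lambda_{\min}(Z_T)\ge(1-12\eta)\eta\gamma T-\ln(2n)\ge(1-\eps)\eta\gamma T .
\]
Also $Z_T\preceq\eta TI$. The weights of $Z_T/(\eta T)$ thus solve Problem~\ref{prob}.

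We have $\log(1/\xi)=\Ot(1/\eps)$ and $\eta T=\Ot(1/(\gamma\eps))$. By Lemma~\ref{lem:samplers}(b), one sample costs $\Ot(\gamma^{-1/2}\eps^{-1}\T)$. The total time is $T\cdot\Ot(\gamma^{-1/2}\eps^{-3}+\eps^{-6})\T=\Ot(\gamma^{-3/2}\eps^{-8}\T)$. The same count bounds the number of products with $B^{-1}$.
\end{proof}

\section{Lower Bounds for Products with the Matrix}\label{sec:lower}

We prove Theorem~\ref{thm:lower} using two random instances. Throughout, $n$ is sufficiently large and $\tau=n^{-4}$. By averaging over its random choices, we may take the algorithm to be deterministic. We may also assume that on every symmetric input it makes exactly $q<n$ queries, and that they are orthonormal. We write $P_t$ for the orthogonal projection onto the complement of the first $t$ queries $v_1,\dots,v_t$, with $P_0=I$. By symmetry, the only new information in the $t$-th answer is its projection by $P_{t-1}$.

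Both proofs use a standard observation. Conditioned on the outcomes of adaptively chosen linear measurements, a Gaussian vector has the same law as if those measurements had been fixed in advance. This follows by induction, since each measurement is determined by the earlier outcomes.

\subsection{Perturbed Trees}\label{sec:tree}

The first instance hides $n-1$ bits on $L$ scales. We will show that, on average, a product reveals only about one scale and a few numbers of $O(L\log n)$ bits.

Let $1\le L\le\sqrt{n/\log n}$, $m=n-1$, $b=\lceil m/L\rceil$, $R=n^7$ and $\rho=R^{-3L}$. Give each $i\in[m]$ a level $l(i)\in[L]$, with at most $b$ indices per level. Draw $\sigma\in\{0,1\}^m$ uniformly and put $x_i=\sigma_iR^{-l(i)}$. Let $W$ be an $m\times m$ symmetric matrix with independent centered Gaussian entries on and above the diagonal, of variance $2$ on the diagonal and $1$ off it. The law of $W$ is invariant under orthogonal conjugation. Let $g\sim\Nor(0,I_m)$. Define
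\[
C=I+\tau W,\qquad y=Cx+\tau\rho g,\qquad B=\begin{pmatrix}C&y\\y^\top&c\end{pmatrix},\qquad U_\sigma=\begin{pmatrix}I&x\\0&\sqrt\rho\end{pmatrix},
\]
where $c$ is $x^\top y+\rho$ rounded to the nearest multiple of $\tau\rho$. Call the outcome \emph{good} if $\|W\|+\|g\|\le n$. This has probability $1-o(1)$.

The quadratic form of $B$ at $(z-tx,t)$ is $z^\top Cz+2t\tau\rho g^\top z+t^2(c-x^\top y-\tau\rho g^\top x)$. So for a good outcome,
\begin{equation}\label{eq:form1}
B=U_\sigma^\top(I+E)U_\sigma\quad\text{with}\quad\|E\|\le3n^{-3}.
\end{equation}

\begin{lemma}\label{lem:tree}
Any algorithm that outputs $H$ with $B/n\preceq H\preceq B$ with probability at least $1/2$ on this distribution has $q+1=\Omega(L)$.
\end{lemma}

Give the algorithm $y$ and $c$ for free. A product with $B$ then reduces to a product with $W$, so we may take the queries in $\R^m$. The transcript is $(z_0,c,z_1,\dots,z_q)$, where $z_0=y/\tau$ and $z_t=P_{t-1}Wv_t$ for $t\ge1$.

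Fix $\sigma$, and let $p_t$ be the conditional density of $z_t$ given the earlier transcript. Let $\varphi_{\mu,\nu}$ be the Gaussian density with mean $\mu$ and covariance $\nu^2I$ on the space where $z_t$ lives. This space is $\R^m$ for $t=0$, and the range of $P_{t-1}$ otherwise.

\begin{lemma}\label{lem:density}
For every good outcome and every $0\le t\le q$, there are $\mu$ and $\nu\in[\rho,1]$, which may depend on the whole outcome, with the following properties.
\begin{enumerate}
\item[(i)] $p_t(z_t)\le2\pi\rho^{-2}\varphi_{\mu,\nu}(z_t)$ and $\|z_t-\mu\|\le n\nu$.
\item[(ii)] The transcript before $z_t$, together with any $\tilde x$ satisfying $\|x-\tilde x\|\le n^{-6}\|P_tx\|$, determines a subspace of dimension at most $3$ within distance $\nu/(2n)$ of $\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $t\ge1$. Write $P=P_{t-1}$, $v=v_t$, $x'=P_tx$ and $W'=PWP$. The earlier transcript determines $y$ and $W(I-P)$. Given $\sigma$, its only effect on the law of $(W',Pg)$ is to condition on the value of
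\begin{equation}\label{eq:obs}
h:=W'Px+\rho Pg=P(y-x)/\tau-PW(I-P)x .
\end{equation}
Put
\[
a=v^\top x,\qquad s^2=\|Px\|^2+\rho^2\le1,\qquad\lambda=\frac a{s^2},\qquad\nu^2=1-\frac{a^2}{s^2}=\frac{\|x'\|^2+\rho^2}{s^2}.
\]
Let $\zeta=z_t-\lambda h=W'(v-\lambda Px)-\lambda\rho Pg$. Since $\|v-\lambda Px\|^2+\lambda^2\rho^2=\nu^2$, a good outcome has $\|\zeta\|\le n\nu$.

Let $\mathcal V=\spn(v,x')$, which contains $Px$. Let $Q$ project onto the orthogonal complement of $\mathcal V$ within the range of $P$. Before conditioning on $h$, the $Q$-components of $(z_t,h)$ are independent of their $\mathcal V$-components. In an orthonormal basis, the $Q$-components are independent pairs with covariance $\left(\begin{smallmatrix}1&a\\a&s^2\end{smallmatrix}\right)$. So, given $h$, we have $Q\zeta\sim\Nor(0,\nu^2Q)$.

For the $\mathcal V$-components, write the $\mathcal V\times\mathcal V$ block of $W'$ in standard Gaussian coordinates $\omega$. We observe $J\omega$ plus independent noise of covariance $\rho^2I$, where $\|J\|^2\le2\|Px\|^2\le2$. The conditional covariance of $\omega$ is $(I+J^\top J/\rho^2)^{-1}\succeq(\rho^2/3)I$. The $\mathcal V$-component of $z_t$ is a linear function of $\omega$ with unconditional covariance $I+vv^\top$. Its conditional covariance is therefore at least $(\rho^2/3)I$. Since $\dim\mathcal V\le2$, its conditional density is at most $\rho^{-2}$. Hence
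\[
p_t(z_t)\le\rho^{-2}(2\pi\nu^2)^{-\mathrm{rank}(Q)/2}\exp\big(-\|Q\zeta\|^2/(2\nu^2)\big).
\]
This gives (i) with $\mu=z_t-Q\zeta$.

We have $\mu=\lambda h+\theta_1v+\theta_2x'$ with $|\theta_2|\|x'\|\le n\nu$, because $v\perp x'$. Let $\tilde h$ be the right side of \eqref{eq:obs} with $\tilde x$ in place of $x$. Then $\|h-\tilde h\|\le(n^4+n)n^{-6}\|x'\|$. Also $|\lambda|\|x'\|\le\|x'\|/s\le\nu$. So $\mu$ is within $(n^4+2n)n^{-6}\nu\le\nu/(2n)$ of $\spn(\tilde h,v,P_t\tilde x)$. This proves (ii).

For $t=0$ we have $z_0=x/\tau+\zeta$ with $\zeta=Wx+\rho g$. Put $\nu^2=\|x\|^2+\rho^2$. Then $\zeta$ has covariance $\nu^2I+xx^\top$, and $\|\zeta\|\le n\nu$ for a good outcome. Let $Q$ project onto $x^\perp$ and let $\mu=z_0-Q\zeta$. Property (i) follows as before. Moreover $\mu=x/\tau+\theta x$ with $|\theta|\|x\|\le n\nu$, so $\mu$ is within $\nu/(2n)$ of $\spn(\tilde x)$.
\end{proof}

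\begin{proof}[Proof of Lemma~\ref{lem:tree}]
For a good outcome, a correct output determines $\sigma$. Indeed, \eqref{eq:form1} gives $U_\sigma^\top U_\sigma/(2n)\preceq H\preceq2U_\sigma^\top U_\sigma$. If this also held for $\sigma'\ne\sigma$, then $U_{\sigma'}^\top U_{\sigma'}\preceq4nU_\sigma^\top U_\sigma$. Evaluating at $(-x,1)$ would give $R^{-2L}\le4n\rho$, which is false. So we may treat the algorithm as guessing $\sigma$ from its transcript.

To each good outcome we attach a short advice string with three parts.

\emph{Part 1} records $c$, and each $v_t^\top x$ rounded to a multiple of $\rho$. Each number takes $O(L\log n)$ bits. With the queries $v_1,\dots,v_t$, they determine a vector $\bar x_t$ within $n\rho$ of $(I-P_t)x$. Thus $\|\bar x_t-x\|\le r_t+n\rho$, where $r_t=\|P_tx\|$.

\emph{Part 2} records, for each $0\le t\le q$, the first level $l_t$ with $R^{-l_t}\le4r_t$ and the at most $b$ bits of $\sigma$ on that level. If there is no such level, it records $l_t=L+1$. On any earlier level $l$ we have $r_t+n\rho<R^{-l}/2$, so rounding $\bar x_t$ recovers those coordinates of $x$ exactly. Setting the later levels to zero gives a vector $\tilde x_t$. Either $\tilde x_t=x$, or
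\[
\|x-\tilde x_t\|\le\sqrt n\,R^{-l_t-1}\le n^{-6}r_t .
\]

\emph{Part 3} records, for each $t$, approximations to the $\mu$ and $\nu$ of Lemma~\ref{lem:density}. The subspace in (ii) is now determined, and $\|\mu\|\le\|z_t\|+n\le n^5$. Using a $\rho/(2n)$-net of a ball in that subspace, $O(L\log n)$ bits specify $\tilde\mu$ with $\|\tilde\mu-\mu\|\le\nu/n$. Another $O(L\log n)$ bits specify $\tilde\nu\in[\nu,(1+1/n)\nu]$. Then $\|z_t-\tilde\mu\|^2\le\|z_t-\mu\|^2+3\nu^2$, so $\varphi_{\tilde\mu,\tilde\nu}(z_t)\ge e^{-5/2}\varphi_{\mu,\nu}(z_t)$. Hence
\begin{equation}\label{eq:ratio}
p_t(z_t)\le100\rho^{-2}\varphi_{\tilde\mu,\tilde\nu}(z_t).
\end{equation}

The advice has $\Lambda=(q+1)(b+O(L\log n))$ bits. Every string $\chi$ of this length defines a probability density $f_\chi$ on transcripts that does not depend on $\sigma$. Namely, read $c$ from $\chi$, and draw each $z_t$ from the density $\varphi_{\tilde\mu,\tilde\nu}$ decoded from $\chi$ and the earlier transcript. Use a fixed default when decoding fails.

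Let $p^\sigma$ be the true density of the transcript given $\sigma$, with counting measure for $c$. By \eqref{eq:ratio}, the transcript of every good outcome lies in the set where
\[
p^\sigma\le(100\rho^{-2})^{q+1}\sum_\chi f_\chi .
\]
The sets of transcripts leading to different guesses are disjoint. Integrating over them and averaging over $\sigma$ gives
\[
\Pr[\text{good outcome and correct guess}]\le2^{-m}\,2^\Lambda\,(100\rho^{-2})^{q+1}.
\]
Since $b+L\log n=O(n/L)$, the right side is $2^{-m+O((q+1)n/L)}$. The left side is at least $1/2-o(1)$, so $q+1=\Omega(L)$.
\end{proof}

\subsection{Widely Separated Scales}\label{sec:tower}

In the second instance the scales are so far apart that the noise attached to one rank-one term hides all smaller terms.

Let $\mathcal A$ consist of the vectors $(1,j,\dots,j^{n-1})$ for $j\in[n^3]$, normalized to unit length. Put $\theta=n^{-4n^2}$. A nonzero integer Vandermonde determinant has absolute value at least $1$. So any $n$ vectors of $\mathcal A$ have absolute determinant at least $n^{-3n^2}$, and least singular value at least $n^{-3n^2-n/2}\ge\sqrt n\,\theta$. Therefore, for every fixed $u$ and uniformly random $a\in\mathcal A$,
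\begin{equation}\label{eq:generic}
\Pr\big[\,|a^\top u|<\theta\|u\|\,\big]\le n^{-2}.
\end{equation}

Let $1\le L\le n-1$, $R_{L+1}=2^{n^4}$ and $R_t=R_{t+1}^3$. Draw $a_1,\dots,a_L$ uniformly from $\mathcal A$ and $g_1,\dots,g_L\sim\Nor(0,I)$, all independently. For $\omega\in\{1,n^2\}$ define
\[
B_t=R_t^2a_ta_t^\top+\tau R_t(a_tg_t^\top+g_ta_t^\top),\qquad B_{\le t}=B_1+\dots+B_t,\qquad B=B_{\le L}+\omega I .
\]
Let $A_t$, $G_t$ and $V_t$ have the first $t$ vectors $a_s$, $g_s$ and $v_s$ as columns. Except with probability $e^{-n^2/2}$ we have $\|G_L\|_F\le2n$. In that case
\begin{equation}\label{eq:form2}
B=U^\top(I+E)U,\qquad E=\frac\tau{\sqrt\omega}\begin{pmatrix}0&G_L^\top\\G_L&0\end{pmatrix},\qquad\|E\|\le2n^{-3},
\end{equation}
where $U$ has the $L+n$ rows $R_ta_t^\top$ and $\sqrt\omega\,e_i^\top$.

\begin{lemma}\label{lem:tower}
No algorithm making $L$ queries can, for both values of $\omega$, output $H$ with $B/n\preceq H\preceq B$ with probability at least $3/5$.
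\end{lemma}

Let $\mathcal G_t$ be the event $|\det(A_t^\top V_t)|\ge\theta^t$. On this event the Gaussian noise can absorb all smaller terms.

\begin{lemma}\label{lem:shift}
Fix $a_1,\dots,a_L$, an index $t\in[L]$, and a symmetric $F$ with $\|F\|\le2R_{t+1}^2$. For any set $\mathcal S$ of transcripts of the first $t$ queries on which $\mathcal G_t$ holds,
\[
\Pr[\mathcal S\text{ on input }B_{\le t}+F]\ge\Pr[\mathcal S\text{ on input }B_{\le t}]-n^{-2}.
\]
\end{lemma}

\begin{proof}
Fix a query matrix $V=V_t$ satisfying $\mathcal G_t$. Put $Z=V(A_t^\top V)^{-1}$ and $\Pi=ZA_t^\top$. Then $\Pi V=V$ and $\|Z\|\le n^{n/2}\theta^{-n}$. Define
\[
\Delta=\tau^{-1}\big(I-\tfrac12\Pi^\top\big)FZ\,\diag(R_1,\dots,R_t)^{-1}.
\]
Replacing $G_t$ by $G_t+\Delta$ adds $F\Pi+\Pi^\top F-\Pi^\top F\Pi$ to $B_{\le t}$. It therefore adds exactly $FV$ to the answers $B_{\le t}V$. Moreover
\[
\|\Delta\|_F\le n^{O(n^3)}R_{t+1}^2/R_t\le n^{O(n^3)}2^{-n^4}\le n^{-4}.
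\]
The formula for $\Delta$ works for every symmetric $F$. So the affine map $G_t\mapsto B_{\le t}V$ is onto the space of all possible answers, and the answers have a Gaussian density on that space.

The density of an adaptive transcript with queries $V$ is a product of conditional densities, so it equals this fixed-$V$ density. Consider the ratio of the density for input $B_{\le t}+F$ to the density for input $B_{\le t}$. At the transcript generated by $G_t$ on input $B_{\le t}$, this ratio is $\exp(\Delta'\bullet G_t-\|\Delta'\|_F^2/2)$. Here $\Delta'$ is the projection of $\Delta$ orthogonal to the kernel of the linear part of the map. When $\|G_t\|_F\le2n$, the ratio is at least $1-3n^{-3}$. Integrating over $\mathcal S$ loses at most $3n^{-3}+e^{-n^2/2}\le n^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tower}]
Write $\Pr_t$ for probability when the input is $B_{\le t}$. By \eqref{eq:generic}, $\Pr_1[\mathcal G_1]\ge1-n^{-2}$.

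Let $t<L$. Under $\Pr_t$, the pair $(A_t,V_{t+1})$ is independent of $a_{t+1}$. Expanding along the last row gives $\det(A_{t+1}^\top V_{t+1})=a_{t+1}^\top u$, where $u$ is a function of that pair. The coefficient of $v_{t+1}$ in $u$ is $\det(A_t^\top V_t)$, so $\|u\|\ge|\det(A_t^\top V_t)|$. Now \eqref{eq:generic} gives $\Pr_t[\mathcal G_t\cap\mathcal G_{t+1}]\ge\Pr_t[\mathcal G_t]-n^{-2}$.

Given the vectors $a_s$, this event depends only on the first $t$ answers. Condition also on $g_{t+1}$, which has norm at most $2n$ except with probability $e^{-n^2/2}$. Lemma~\ref{lem:shift} with $F=B_{t+1}$ then gives $\Pr_{t+1}[\mathcal G_{t+1}]\ge\Pr_t[\mathcal G_t]-3n^{-2}$. By induction, $\Pr_L[\mathcal G_L]\ge1-3/n$.

Apply Lemma~\ref{lem:shift} once more, with $t=L$ and $F=\omega I$. For either $\omega$, the transcript on input $B$ is within total variation distance $4/n$ of the transcript on input $B_{\le L}$. The transcripts for the two values of $\omega$ are thus within $8/n$ of each other.

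On the other hand, a correct output reveals $\omega$. Since $L<n$, some unit vector is orthogonal to every $a_t$, so $\lambda_{\min}(B)\le\omega$. When \eqref{eq:form2} holds, $\lambda_{\min}(B)\ge\omega/2$. A correct $H$ then has $\lambda_{\min}(H)\le1$ if $\omega=1$, and $\lambda_{\min}(H)\ge n/2$ if $\omega=n^2$. Success probability $3/5$ in both cases would make the distance at least $1/5-o(1)$, a contradiction.
\end{proof}

\subsection{Combining the Two Instances}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Both classes contain $I$ and $n^{-2}I$, so at least one product is always needed. A known invertible congruence changes neither the query model nor spectral inequalities, so we may rescale the instances.

(a) Take $L=\lfloor\min\{\log\kappa/(36\log n),\sqrt{n/\log n}\}\rfloor$ in Section~\ref{sec:tree}. We may assume $L\ge1$. Let $D=\diag(R^{-l(1)},\dots,R^{-l(m)},-1)$. The quadratic form of $DU_\sigma^\top U_\sigma D$ at $(v,t)$ is
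\[
\sum_{i\le m}R^{-2l(i)}(v_i-\sigma_it)^2+\rho t^2 .
\]
This is the Laplacian of a tree with its root deleted. Vertex $n$ is joined to the root, and vertex $i$ is joined to vertex $n$ if $\sigma_i=1$ and to the root otherwise. By \eqref{eq:form1}, for a good outcome $DBD/8$ has spectrum in $[n^{-36L},1]$ and belongs to the stated class. Lemma~\ref{lem:tree} gives the bound.

(b) If $\log\log\kappa\ge\sqrt n$, we also use Section~\ref{sec:tower}, with $L=\min\{n-1,\lfloor\frac12\log\log\kappa\rfloor\}$. By \eqref{eq:form2}, that instance has spectrum in $[1/2,4nR_1^2]$. Since
\[
\log\log(8nR_1^2)\le1.6(L+1)+4\log n\le\log\log\kappa,
\]
a fixed multiple of it lies between $I/\kappa$ and $I$.

With probability $1-o(1)$, each rescaled instance has the form $U^\top(I+E)U$, where $U$ has at most $2n$ rows and $\|E\|\le3n^{-3}$. Then $I+E$ is SDD. So the instance is a nonnegative combination of matrices $(f\pm f')(f\pm f')^\top$, where $f$ and $f'$ are rows of $U$, possibly equal. Over both instances and all outcomes there are at most $n^4+4n$ possible rows. Take as the dictionary all nonzero matrices of this form, together with the $e_ie_i^\top$. It has at most $n^9$ elements.

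If $\log\log\kappa<\sqrt n$, then $q^\star\le2\min\{\log\kappa,\sqrt n\}$, and Lemma~\ref{lem:tree} gives $\Omega(q^\star/\log n)$. Otherwise Lemma~\ref{lem:tower} shows that $L+1=\Omega(q^\star)$ products are needed. When $\log\log\kappa\ge2n$, we have $L+1=n$.
\end{proof}

\appendix

\section{Implementation of the Samplers}\label{app:samplers}

\begin{proof}[Proof of Lemma~\ref{lem:samplers}]
If $G$ and $\widetilde G$ are $n\times n$ matrices with $\|G\|\le1$ and $\|\widetilde G-G\|\le\xi/(3n)$, then $\|\widetilde G\widetilde G^\top-GG^\top\|_1\le\xi$. So it suffices to approximate a factor of the desired covariance in operator norm. A polynomial of degree $r$ in a combination can be applied to a stored vector in time $O(r\T)$.

(a) The factor is $G=PN(\beta)^{1/2}$, a product of contractions. By Fact~\ref{fact:poly}, choose a polynomial $f$ within $\xi/(6nk)$ of $(1+x)^{-1}$ on $[0,b]$. Draw $v\sim\Nor(0,N(\beta))$ and return $f(X_k)\cdots f(X_1)v$. The error in the factor is at most $(1+\xi/(6nk))^k-1\le\xi/(3n)$.

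(b) The factor is $G=e^{-X/2}$. By Fact~\ref{fact:poly}, choose $f_1$ with $|f_1(x)\sqrt x-1|\le\xi/(9n)$ on $[a,a']$, and $f_2$ within $\xi/(9n)$ of $e^{-x/2}$ on $[0,b]$. Draw $v\sim\Nor(0,H)$ and return $f_2(X)f_1(H)v$. Its covariance has the factor $\widetilde G=f_2(X)f_1(H)H^{1/2}$, which is within $\xi/(3n)$ of $G$.

In both cases the degrees in Fact~\ref{fact:poly} give the stated running time.
\end{proof}

\end{document}
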